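\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exmpl}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\AIF}{\mathrm{AIF}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{On Optimal Robust Estimators under $\ell_p$ Attacks of Any Order and Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation when an attacker sees the data and moves every sample subject to an $\ell_p$ budget. Lai and Bayraktar computed the effect of a vanishing attack with $p\ge1$, which they called the adversarial influence function (AIF). For $p=2$ they found the monotone $M$-estimator with the best tradeoff between AIF and sensitivity to outliers. We treat every $0<p<\infty$, budgets of any size, and arbitrary estimators. For $p<1$, we show that the population AIF is a H\"older seminorm and we solve the tradeoff problem. We then give the attacker a fixed $\ell_p$ budget together with a fixed fraction of outliers. For every log-concave location model, we determine the best error exponent among all estimators, and prove that monotone $M$-estimators achieve every smaller exponent at all sample sizes. For every unimodal location model, we find the minimax bias and an explicit $M$-estimator that attains it. In particular, for symmetric unimodal noise with a finite $p$th moment, $p\le1$ and no outliers, the minimizer of $\sum_n|x_n-t|^{1+p}$ has minimax bias at all budgets simultaneously.
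\end{abstract}

\section{Introduction}

Classical robust statistics protects an estimator against a small fraction of arbitrary observations~\cite{Huber64,Hampel}. An attacker with write access to a dataset poses a different threat, because it can move all the observations a little. Lai and Bayraktar~\cite{LB} modeled this threat by an $\ell_p$ budget and introduced the adversarial influence function (AIF), the first order effect of the best attack. They computed the AIF of $M$-estimators for $p\ge1$. For $p=2$, they minimized it over monotone $M$-estimators subject to a bound on the influence function (IF).

Two problems are left open in~\cite{LB}. One is the range $p<1$, which connects their model to the outlier model and in which the attacker's problem is not convex. The other is the effect of attacks that do not vanish. It is also natural to ask whether anything is lost by using only monotone $M$-estimators. This paper addresses all three questions.

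We first consider $p<1$. Here the fixed sample AIF typically diverges with the sample size. In a large sample, a budget $\eta$ causes an error of order $\eta^p$, and the constant is the $p$-H\"older seminorm of the IF (Theorem~\ref{thm:aif}). We minimize this constant under a bound on the IF (Theorem~\ref{thm:tradeoff}).

We then fix the budget, allow outliers as well, and compare all estimators. Our main result, Theorem~\ref{thm:main}, gives the best exponential rate at which the probability of an error of given size can decay. It holds for every $0<p<\infty$ and every log-concave noise density, symmetric or not. It also shows that monotone $M$-estimators lose nothing in the exponent. The key step is an ordering lemma: under a monotone likelihood ratio, the least favorable attack can be chosen to move mass in one direction only. Theorem~\ref{thm:bias} gives the minimax bias and an optimal estimator explicitly. For symmetric noise, the optimal estimator of~\cite{LB} has the form of its small budget limit at $p=2$. Theorem~\ref{thm:explicit} gives the estimator with the best exponent when $p\le1$ for a class of models that includes the Gaussian. We also extend the main result to scale models.

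Several lines of work are related to ours. The analysis of vanishing attacks was extended to vector parameters in~\cite{BL}. For quadratic cost, Cram\'er--Rao bounds on infinitesimal sensitivity and its tradeoff with variance are developed in~\cite{GJS,JYGS}. For non-vanishing Wasserstein corruptions of order at least one, with or without outliers, rates of estimation are obtained in~\cite{ZJS,LL,NGS,PP}. Chao and Dobriban~\cite{CD} find exact minimax risks for such orders when the noise ranges over a moment class and there are no outliers, and the sample mean is then optimal. For outliers alone, the minimax bias and minimax confidence limits go back to Huber~\cite{Huber64,Huber68}, and~\cite{CVB} gives a large deviation treatment of symmetric log-concave models. Van Parys and Zwart~\cite{VZ} use convex duality to construct $M$-estimators with the best exponent over symmetric moment classes. Our results differ in being exact for a given noise law under an attack that combines perturbations and outliers, and in covering $p<1$.

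Some of our tools are borrowed. Two-point bounds on bias are classical~\cite{Huber64,DL}. Exponents that minimize divergences under a transport constraint appear in adversarial testing~\cite{BT}, and the maximum of two divergences in~\eqref{eq:exponent} appears in Yu's work on Strassen's transport problem~\cite{Yu}. The conditioning argument in Lemma~\ref{lem:sep} is Csisz\'ar's~\cite{Csiszar}. The nested matching that we use for $p<1$ is the familiar structure of concave transport on the line~\cite{McCann}, and H\"older functions are its Kantorovich dual variables.

Section~\ref{sec:model} gives the model and Section~\ref{sec:back} the background. Sections~\ref{sec:fixed} and~\ref{sec:pop} treat vanishing attacks with $p<1$, and Section~\ref{sec:finite} treats attacks of any size. Scale models, examples and conclusions follow in Sections~\ref{sec:scale}--\ref{sec:con}. The longer proofs are in the appendices.

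\section{Model}\label{sec:model}

The clean data $\bX=(X_1,\dots,X_N)$ are i.i.d.\ with distribution $F_\theta$ on $\R$. In the location model, $F_\theta(x)=F(x-\theta)$ for $\theta\in\R$, where $F$ has a known density $f$. We use the same symbol for a law and its distribution function.

Fix $0<p<\infty$, $\eta>0$ and $0\le\epsilon<1/2$. After seeing $\bx$, the attacker replaces it by an element of
\begin{equation}
\cA(\bx)=\Big\{\by\in\R^N:\ \frac1N\sum_{n\notin S}|y_n-x_n|^p\le\eta^p\ \text{ for some }S\text{ with }|S|\le\epsilon N\Big\}.
\end{equation}
The indices in $S$ are the outliers. The attack in~\cite{LB} is the case $\epsilon=0$. In that case, for an estimator $T_N:\R^N\to\R$, put
\[
\Delta T_N(\bx)=\sup_{\by\in\cA(\bx)}|T_N(\by)-T_N(\bx)|,\qquad
\AIF(T_N,\bx,p)=\lim_{\eta\downarrow0}\frac{\Delta T_N(\bx)}{\eta}.
\]

For an attack of fixed size, we measure a location estimator by the probability that it can be forced to err by $b>0$ or more:
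\begin{equation}
R(T_N,b)=\sup_\theta\Prob_\theta\big(|T_N(\by)-\theta|\ge b\text{ for some }\by\in\cA(\bX)\big).
\end{equation}
Estimators are Borel, so this event is analytic and its probability is well defined. Let $R_N(b)$ be the infimum of $R(T_N,b)$ over all estimators. Let $R_N^\uparrow(b)$ be the infimum over estimators that are nondecreasing in each sample. The \emph{minimax bias} is $\inf\{b:R_N(b)\to0\}$.

\section{Background}\label{sec:back}

\subsection{$M$-Estimators and Their AIF}

An $M$-estimator is a root $t$ of $\sum_n\psi(x_n,t)=0$. In the location model one takes $\psi(x,t)=\psi(x-t)$. If $\int\psi\dd F=0$, the IF is $\psi/\!\int f\dd\psi$, and the gross-error sensitivity $\gamma^*$ is its supremum norm~\cite{Hampel}. For $p\ge1$, the formula of~\cite[Theorem 1]{LB} has the large sample limit $\|\psi'\|_{L^{p/(p-1)}(F)}/|\E_F\psi'|$. By~\cite[Theorem 2]{LB}, its minimizer for $p=2$ among nondecreasing $\psi$ with $\gamma^*\le\xi$ has the form
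\begin{equation}\label{eq:LB}
\psi'=\frac{H_+}{f},\qquad H=\nu f-\vartheta_1F-\vartheta_2(1-F).
\end{equation}

Suppose that $\psi$ is continuous, nondecreasing and takes both signs. We write $T_\psi(\by)$ for the smallest root of $\sum_n\psi(y_n-t)=0$ and call $T_\psi$ a \emph{monotone $M$-estimator}. It is nondecreasing in each sample. Given two laws $P_0,P_1$, let
\begin{align*}
\alpha_0(\psi)&=P_0^N\big\{\bx:\textstyle\sum_n\psi(y_n)\ge0\text{ for some }\by\in\cA(\bx)\big\},\\
\alpha_1(\psi)&=P_1^N\big\{\bx:\textstyle\sum_n\psi(y_n)\le0\text{ for some }\by\in\cA(\bx)\big\}.
\end{align*}
If $T_\psi(\by)\ge\theta+b$, then $\sum_n\psi(y_n-\theta-b)\ge0$, and similarly on the other side. Hence
\begin{equation}\label{eq:twopoint}
R(T_\psi,b)\le\alpha_0(\psi)+\alpha_1(\psi)\quad\text{for }P_0=F_{-b},\ P_1=F_b.
\end{equation}

\subsection{Standard Tools}

\emph{Relative entropy}~\cite{DE}. The function $Q\mapsto D(Q\|P)$ is convex and has weakly compact sublevel sets. For $\varphi\ge0$ we have $\int\varphi\dd Q\le D(Q\|P)+\log\int e^\varphi\dd P$. If $P$ is a product measure, then $D(Q\|P)$ is at least the sum of the marginal divergences.

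\emph{Lagrange duality}~\cite[Section 8.6]{Luenberger}. Consider minimizing a convex function over a convex subset of a vector space, subject to finitely many convex inequalities. If the value is finite and some point satisfies the inequalities strictly, then the value equals the maximum, over nonnegative multipliers, of the infimum of the Lagrangian.

\emph{Ryff's theorem}~\cite[Chapter 2, Section 7]{BS}. Let $H:\R\to\R$ be measurable, and suppose that $w_H(s)=|\{H>s\}|$ is finite for $s>0$, where $|\cdot|$ is Lebesgue measure. There is a measure preserving map $\sigma_H:\{H>0\}\to(0,|\{H>0\}|)$ such that $\{H>s\}=\{\sigma_H<w_H(s)\}$ up to null sets. If the sets $\{H=s\}$, $s>0$, are null, one can take $\sigma_H=w_H\circ H$. If $H$ is even and unimodal, one can take $\sigma_H(x)=2|x|$.

\section{The Fixed Sample Case}\label{sec:fixed}

In this section and the next, $\epsilon=0$ and $0<p\le1$. For a fixed sample the answer is elementary.

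\begin{prop}
If $T_N$ is differentiable at $\bx$, then
\[
\AIF(T_N,\bx,p)=N^{1/p}\max_n\Big|\frac{\partial T_N}{\partial x_n}(\bx)\Big|=N^{1/p-1}\AIF(T_N,\bx,1).
\]
\end{prop}
\begin{proof}
Every attack satisfies $\|\by-\bx\|_1\le\|\by-\bx\|_p\le N^{1/p}\eta$, which gives the upper bound. It is attained by spending the whole budget on a coordinate where the derivative has the largest modulus.
\end{proof}

For $p<1$, the factor $N^{1/p-1}$ diverges. To get a useful population quantity, we let $N\to\infty$ before $\eta\downarrow0$ and change the normalization.

\section{Population Case}\label{sec:pop}

\subsection{General $\psi$}

Let $\psi(x,t)$ be jointly continuous and nonincreasing in $t$. Assume that the estimating equation always has a root, and let $T_N$ be any root. Fix $\theta$ and put
\[
m(t)=\E_\theta\psi(X,t),\qquad A(t)=\sup_{x\in\supp F_\theta,\ y\ne x}\frac{|\psi(y,t)-\psi(x,t)|}{|y-x|^p}.
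\]

\begin{thm}\label{thm:aif}
Suppose that $m(\theta)=0$, that $m'(\theta)<0$, and that $A$ is finite and continuous at $\theta$. Then, almost surely,
\[
\lim_{\eta\downarrow0}\liminf_{N\to\infty}\frac{\Delta T_N(\bX)}{\eta^p}
=\lim_{\eta\downarrow0}\limsup_{N\to\infty}\frac{\Delta T_N(\bX)}{\eta^p}
=\frac{A(\theta)}{|m'(\theta)|}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:aif}.
\end{proof}

We denote this limit by $\AIF(\psi,F_\theta,p)$. For $p=1$ and full support, it is Hampel's local-shift sensitivity~\cite{Hampel} and agrees with~\cite{LB}.

\subsection{Location Estimator}

Let $f$ be log-concave, and write $[\psi]_p=\sup_{x\ne y}|\psi(y)-\psi(x)|/|y-x|^p$. Let $\psi$ be nondecreasing, with $[\psi]_p<\infty$, $\int\psi\dd F=0$ and $\int f\dd\psi>0$. We have $m(\theta)-m(\theta+t)=\int(F(x+t)-F(x))\dd\psi(x)$. Since $f$ is bounded with exponential tails, dominated convergence gives $m'(\theta)=-\int f\dd\psi$.

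We take $\psi$ constant on each side of the support of $F$, which increases neither $A(\theta)$ nor $\gamma^*$. Then $A(t)\le[\psi]_p=A(\theta)$. As $A$ is lower semicontinuous, it is continuous at $\theta$, and
\begin{equation}\label{eq:aifloc}
\AIF(\psi,F_\theta,p)=\frac{[\psi]_p}{\int f\dd\psi}.
\end{equation}

\subsubsection{Minimizing the AIF}
Let $H$ be a function whose sets $\{H>s\}$, $s>0$, are bounded intervals, possibly empty. Define a number $\Lambda(H)$ and, up to an additive constant, a locally absolutely continuous function $\psi_H$ by
\begin{equation}\label{eq:psiH}
\Lambda(H)=\int_0^\infty w_H(s)^p\dd s,\qquad \psi_H'=p\,\sigma_H^{\,p-1}\mathbf 1_{\{H>0\}}.
\end{equation}

\begin{lem}\label{lem:level}
Every nondecreasing $\psi$ with $[\psi]_p<\infty$ satisfies $\int H_+\dd\psi\le[\psi]_p\Lambda(H)$. Moreover, $[\psi_H]_p\le1$, the increment of $\psi_H$ across $\{H>s\}$ is $w_H(s)^p$, and $\int H\dd\psi_H=\Lambda(H)$.
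\end{lem}
\begin{proof}
The integral $\int H_+\dd\psi$ is the integral over $s>0$ of the increment of $\psi$ across $\{H>s\}$. This increment is at most $[\psi]_pw_H(s)^p$. Since $\sigma_H$ preserves measure and $u^{p-1}$ is nonincreasing, the integral of $\psi_H'$ over a set of measure $t$ is at most $\int_0^tpu^{p-1}\dd u=t^p$. Equality holds for the sets $\{H>s\}$.
\end{proof}

Taking $H=f$ shows that the minimum of~\eqref{eq:aifloc} is $1/\Lambda(f)$, and that it is attained by $\psi_f$ after centering.

\subsubsection{Tradeoff between the AIF and $\gamma^*$}
The function $\psi_f$ is unbounded when the support is unbounded. We therefore impose $\gamma^*\le\xi$. After normalization, the problem is
\begin{equation}\label{eq:opt}
V=\min\Big\{[\psi]_p:\ \psi\text{ nondecreasing},\ \int f\dd\psi=1,\ \int\psi\dd F=0,\ \sup|\psi|\le\xi\Big\}.
\end{equation}

\begin{thm}\label{thm:tradeoff}
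Let $0<p\le1$, let $f$ be log-concave, and let $\xi>1/(2f(F^{-1}(1/2)))$. The minimum in~\eqref{eq:opt} is attained, and
\begin{equation}\label{eq:dual}
V=\max\big\{\nu-(\vartheta_1+\vartheta_2)\xi:\ \nu,\vartheta_1,\vartheta_2\ge0,\ \Lambda(H)\le1\big\},
\end{equation}
where $H=\nu f-\vartheta_1F-\vartheta_2(1-F)$. For a maximizing triple, the following hold.
\begin{itemize}
\item We have $\Lambda(H)=1$. Every minimizer satisfies $\vartheta_1(\psi(\infty)-\xi)=\vartheta_2(\psi(-\infty)+\xi)=0$, does not increase on $\{H<0\}$, and increases by $Vw_H(s)^p$ across $\{H>s\}$ for each $s>0$.
\item Suppose that $H$ is constant on no subinterval of the support, as is the case when $f$ is strictly log-concave. Then the minimizer is unique on the support, where it is locally absolutely continuous with
\[
\psi'(x)=\begin{cases}Vp\,\big|\{y:H(y)>H(x)\}\big|^{p-1},&H(x)>0,\\0,&\text{otherwise.}\end{cases}
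\]
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:tradeoff}.
\end{proof}

The lower limit on $\xi$ is the gross-error sensitivity of the median. The trimmed region has the same form as in~\eqref{eq:LB}, but the slope now depends on the widths of the level sets of $H$. If $f$ is even and strictly log-concave, the dual problem is concave and symmetric in $\vartheta_1,\vartheta_2$, so we may take them equal. The solution is then a multiple of $\sign(x)\min\{|x|,k\}^p$ for some $k$.

\section{Non-Vanishing Attacks}\label{sec:finite}

We now fix any $0<p<\infty$, $\eta>0$ and $0\le\epsilon<1/2$. Put $c_p=2^{\max\{p,1\}}$.

\subsection{The Optimal Error Exponent}

A \emph{plan} is the law of a triple $(X_0,X_1,I)\in\R^2\times\{0,1\}$. We write $Q_i$ for the law of $X_i$. The plan is \emph{feasible} if its \emph{outlier mass} and its \emph{cost} satisfy
\begin{equation}\label{eq:feasible}
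\Prob(I=1)\le2\epsilon,\qquad \E\big[(1-I)(X_1-X_0)_+^p\big]\le c_p\eta^p.
\end{equation}
A feasible plan describes how to push a sample from $Q_0$ up, and a sample from $Q_1$ down, until the first lies above the second. Define
\begin{equation}\label{eq:exponent}
\cE(P_0,P_1)=\inf_{\text{feasible plans}}\max\{D(Q_0\|P_0),D(Q_1\|P_1)\}\in[0,\infty],
\end{equation}
and let $\cE(b)=\cE(F_{-b},F_b)$.

\begin{thm}\label{thm:main}
Let $f$ be any density and let $b>0$.
\begin{enumerate}
\item For each $0\le r<\cE(b)$, there is a monotone $M$-estimator, with $\psi$ bounded and independent of $N$, such that
\[
R(T_\psi,b)\le2e^{-Nr}\quad\text{for every }N\ge1.
\]
\item We have $\lim_{N\to\infty}-\frac1N\log R_N^\uparrow(b)=\cE(b)$.
\item If $f$ is log-concave, then also $\lim_{N\to\infty}-\frac1N\log R_N(b)=\cE(b)$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

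The difference between the last two parts is the following. To defeat a nondecreasing estimator, the attacker only has to reverse the order of two samples. To defeat every estimator, it must make them identical. Lemma~\ref{lem:order} shows that, for log-concave $f$, these two tasks have the same exponent.

\subsection{The Minimax Bias}

Let
\[
H_b(x)=F(x+b)-F(x-b),\qquad \rho(x)=\inf\{t>0:H_t(x)>2\epsilon\}.
\]
Thus $\rho(x)$ is the radius of the largest interval centered at $x$ with mass $2\epsilon$. If $f$ is unimodal, then so is $H_b$. Indeed, when the mode is $z$, the derivative $f(x+b)-f(x-b)$ is nonnegative for $x<z-b$, nonpositive for $x>z+b$, and nonincreasing in between. Define
\begin{equation}\label{eq:Omega}
\Omega(b)=\begin{cases}
\displaystyle\frac12\int_{2\epsilon}^1|\{H_b>s\}|^p\dd s,&p\le1,\\[3mm]
\displaystyle\int_\epsilon^{1-\epsilon}\Big(b-\frac{F^{-1}(u+\epsilon)-F^{-1}(u-\epsilon)}2\Big)_+^p\dd u,&p>1.
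\end{cases}
\end{equation}
We also write $\psi^+(x)=\sup_y\{\psi(y)-|y-x|^p\}$ and $\psi^-(x)=\inf_y\{\psi(y)+|y-x|^p\}$.

\begin{thm}\label{thm:bias}
Let $f$ be unimodal. If $\epsilon=0$, assume that $\E_F|X|^{\min\{p,1\}}<\infty$. The equation $\Omega(b)=\eta^p$ has a unique solution $b^*$, and $b^*$ is the minimax bias. More precisely:
\begin{itemize}
\item If $b<b^*$, then $\liminf_NR_N(b)\ge1/2$.
\item Define $\psi$ by
\begin{equation}\label{eq:psistar}
\psi=\psi_{H_{b^*}-2\epsilon}\quad(p\le1),\qquad \psi'=p\,(b^*-\rho)_+^{p-1}\quad(p>1),
\end{equation}
with the additive constant chosen so that $\int\psi^+\dd F_{-b^*}+\int\psi^-\dd F_{b^*}=0$. Then $R(T_\psi,b)\to0$ for every $b>b^*$.
\end{itemize}
For $p>1$, both items hold without unimodality if $R_N$ is replaced by $R_N^\uparrow$. If $f$ is log-concave, then $\cE(b)>0$ exactly when $b>b^*$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:bias}.
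\end{proof}

To compare with~\cite{LB}, take $p=2$ and let $\eta,\epsilon\to0$ in such a way that $b^*/\epsilon\to\nu$. Wherever $f$ is positive and continuous, $\rho/\epsilon\to1/f$, and so
\[
\frac{\psi'}{2\epsilon}\to\Big(\nu-\frac1f\Big)_+.
\]
Up to scale, this is~\eqref{eq:LB} with $\vartheta_1=\vartheta_2$, which covers symmetric noise. Unequal multipliers arise in~\cite{LB} from Fisher consistency, which the minimax problem does not impose.

For even $f$ and $p\le1$, we have $\sigma_H(x)=2|x|$, so~\eqref{eq:psistar} is a clipped power. Without outliers the clipping can be dropped, and the estimator depends on neither $f$ nor $\eta$.

\begin{cor}\label{cor:power}
Let $0<p\le1$ and $\epsilon=0$. The estimator
\[
T_N(\by)=\arg\min_t\sum_{n=1}^N|y_n-t|^{1+p}
\]
attains the minimax bias for every $\eta>0$ and every even unimodal $f$ with $\E_F|X|^p<\infty$.
\end{cor}
\begin{proof}
This is $T_\psi$ with $\psi(x)=\frac12\sign(x)|2x|^p$. This function has $[\psi]_p=1$ and agrees with $\psi_{H_b}$ on $\{H_b>0\}$ for every $b$. These are the only properties of $\psi_{H_{b^*}}$ used in Appendix~\ref{app:bias}.
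\end{proof}

At $p=1$ this estimator is the mean. At the other end of the range, $p=0$, the same formula gives the median, whose minimax bias property is due to Huber~\cite{Huber64}.

\subsection{Attaining the Exponent for $p\le1$}

Let $f$ be positive, even and log-concave, and suppose that $\ell(x)=\log\frac{f(x-b)}{f(x+b)}$ is concave on $[0,\infty)$. The Gaussian, logistic and Laplace densities satisfy these conditions. For $\lambda,\mu\ge0$, put
\begin{align*}
\psi_{\lambda,\mu}(x)&=\tfrac12\sign(x)\min\{\ell(|x|),\ \lambda|2x|^p,\ \mu\},\\
J(\lambda,\mu)&=-\log\int e^{\psi_{\lambda,\mu}(x)}f(x+b)\dd x-\lambda\eta^p-\mu\epsilon.
\end{align*}
When $\epsilon=0$, we fix $\mu=\infty$ and read $\mu\epsilon$ as $0$.

\begin{thm}\label{thm:explicit}
Under these conditions and for $0<p\le1$, we have $\cE(b)=\max_{\lambda,\mu}J(\lambda,\mu)$. If $\cE(b)>0$, then every maximizing pair satisfies $R(T_{\psi_{\lambda,\mu}},b)\le2e^{-N\cE(b)}$ for all $N$.
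\end{thm}
\begin{proof}
See Appendix~\ref{app:explicit}.
\end{proof}

The three terms in the minimum account for sampling noise, the $\ell_p$ attack and the outliers. Without the middle term, one has Huber's clipped log-likelihood ratio~\cite{Huber68}.

\section{Extension: Scale Estimator}\label{sec:scale}

The proof of Theorem~\ref{thm:main} uses log-concavity only through the monotone likelihood ratio. It therefore applies to the model $X=\theta Z$, where $Z>0$ and $\log Z$ has a log-concave density. A fixed additive attack overwhelms small values of $\theta$, so we assume that $\theta\ge\theta_0>0$. The risk is now
\[
\sup_{\theta\ge\theta_0}\Prob_\theta\big(T_N(\by)\notin(\theta e^{-b},\theta e^b]\text{ for some }\by\in\cA(\bX)\big).
\]
Put $\tau=\theta_0e^b$ and $\theta_1=\theta_0e^{2b}$, and let $P_i$ be the law of $\theta_iZ$.

\begin{thm}\label{thm:scale}
The infimum of this risk over all estimators has exponent $\cE(P_0,P_1)$. For each $0\le r<\cE(P_0,P_1)$, there is a bounded, continuous, nondecreasing $\psi$ such that
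\[
T_N(\by)=\inf\Big\{t\ge\tau:\sum_n\psi\big(\tau(y_n)_+/t\big)\le0\Big\}
\]
has risk at most $2e^{-Nr}$ for every $N$.
\end{thm}
\begin{proof}
The pair $P_0,P_1$ has a monotone likelihood ratio. An estimate above $\tau$ fails at $\theta_0$, and any other estimate fails at $\theta_1$. The converse therefore follows from~\eqref{eq:converse} in Appendix~\ref{app:main}.

Take $\psi$ from Lemma~\ref{lem:sep}. Since $\psi(0)\le\int\psi\dd P_0<0$, the estimator is finite. If $\by\in\cA(\bX)$ and $0<a\le1$, then $a\by_+\in\cA(a\bX)$. If $T_N(\by)>\theta e^b$, then $\sum_n\psi(\theta_0(y_n)_+/\theta)>0$. Taking $a=\theta_0/\theta$ bounds the probability that such a $\by$ exists by $\alpha_0(\psi)$. If $T_N(\by)\le\theta e^{-b}$, then $\theta\ge\theta_1$ and $\sum_n\psi(\theta_1(y_n)_+/\theta)\le0$. Taking $a=\theta_1/\theta$ gives the bound $\alpha_1(\psi)$.
\end{proof}

\section{Numerical Examples}\label{sec:ex}

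\begin{exmpl}\normalfont
Let $f(x)=e^{-x}$ for $x>0$, and let $\xi>1$. In Theorem~\ref{thm:tradeoff}, $H(x)=(\nu+\vartheta_1-\vartheta_2)e^{-x}-\vartheta_1$ on the support. Since $\Lambda(H)=1$, this function is strictly decreasing and is positive on an interval $(0,a)$. The minimizer is bounded, so $a<\infty$ and $\vartheta_1>0$. Hence
\[
\psi(x)=V\min\{x_+,a\}^p-1,\qquad Vp\int_0^ax^{p-1}e^{-x}\dd x=1,\qquad Va^p=1+\xi.
\]
For $p=1/2$ and $\xi=3$, we get $a\approx12.57$ and $V\approx1.128$. The threshold found in~\cite{LB} for $p=2$ and the same $\xi$ is $4.8$.
\end{exmpl}

\begin{exmpl}\normalfont
For standard Gaussian noise and $p\le1$, the smallest AIF is $2^{1-p}/\E|X|^{1+p}$. Huber's estimator with threshold $k$ has AIF $(2k)^{1-p}/\Prob(|X|\le k)$. For $p=1/2$ and $k=1.345$, these values are about $1.64$ and $2.00$.
\end{exmpl}

\begin{exmpl}\normalfont
For uniform noise on $[-1/2,1/2]$ and $p>1$, Theorem~\ref{thm:bias} gives $b^*=\epsilon+\eta(1-2\epsilon)^{-1/p}$. For $p\le1$ and $\epsilon\le b\le1/2$, it gives
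\[
\Omega(b)=\frac{(1+2b-4\epsilon)^{1+p}-(1-2b)^{1+p}}{4(1+p)}.
\]
\end{exmpl}

\section{Conclusion}\label{sec:con}

We have extended the AIF and its tradeoff with the IF to $p<1$. For attacks of any size, combined with outliers, we have found the minimax bias in unimodal location models and the optimal error exponent in log-concave ones. In both problems, monotone $M$-estimators do as well as arbitrary estimators. The results concern a scalar parameter and, apart from Corollary~\ref{cor:power}, the minimax estimators use the noise law and the budgets. We have not determined the subexponential factor in $R_N(b)$.

\appendices

\section{Proof of Theorem~\ref{thm:aif}}\label{app:aif}

The function $m$ is finite and continuous near $\theta$. By the strong law and monotonicity, almost surely $N^{-1}\sum_n\psi(X_n,t)\to m(t)$ for all $t$ near $\theta$. In particular, $T_N(\bX)\to\theta$. Write $\beta=|m'(\theta)|$.

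Let $a>A(\theta)/\beta$ and $t=\theta+a\eta^p$. Every $\by\in\cA(\bX)$ satisfies
\[
\frac1N\sum_n\psi(y_n,t)\le\frac1N\sum_n\psi(X_n,t)+A(t)\eta^p.
\]
The right side tends to $m(t)+A(t)\eta^p$, which is negative for small $\eta$. Thus, for large $N$, no attack moves the estimate above $t$. In the same way, none moves it below $\theta-a\eta^p$. This proves the upper bound.

Now let $0<a<a'<A(\theta)/\beta$. Choose $x\in\supp F_\theta$ and $d\ne0$ such that $|\psi(x+d,\theta)-\psi(x,\theta)|>a'\beta|d|^p$. We treat the case where the difference is positive, the other being symmetric. By continuity,
\[
\psi(z+d,t)-\psi(z,t)\ge a'\beta|d|^p
\]
for $z$ in an open neighborhood $U$ of $x$ and $t$ near $\theta$. If $\eta^p/|d|^p<\Prob_\theta(X\in U)$, then for large $N$ the attacker can add $d$ to $\lfloor N\eta^p/|d|^p\rfloor$ samples in $U$. For $t=\theta+a\eta^p$ and small $\eta$, this gives
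\[
\liminf_N\frac1N\sum_n\psi(y_n,t)\ge m(t)+a'\beta\eta^p>0.
\]
Every root then exceeds $t$. Letting $a\to A(\theta)/\beta$ along a sequence finishes the proof.

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}

Take $f$ to vanish off the interior of its support. In that interior, $H'=f\cdot(\nu(\log f)'-\vartheta_1+\vartheta_2)$ almost everywhere, and the second factor is nonincreasing. Elsewhere $H\le0$. Also $H\le\nu f$. The sets $\{H>s\}$, $s>0$, are therefore bounded intervals, and Lemma~\ref{lem:level} applies.

For a bounded nondecreasing $\psi$ with $\int\psi\dd F=0$, Fubini's theorem gives $\psi(\infty)=\int F\dd\psi$ and $-\psi(-\infty)=\int(1-F)\dd\psi$. So we may minimize $[\psi]_p$ over the cone of bounded, nondecreasing, $p$-H\"older functions modulo constants, subject to
\begin{equation}\label{eq:three}
\int f\dd\psi\ge1,\qquad\int F\dd\psi\le\xi,\qquad\int(1-F)\dd\psi\le\xi.
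\end{equation}
Relaxing the first constraint is harmless, because $\psi$ can be divided by $\int f\dd\psi$. All three inequalities are strict if $\mathrm d\psi$ is uniform on a short interval around the median, with total mass strictly between $1/f(F^{-1}(1/2))$ and $2\xi$.

The Lagrangian is
\[
[\psi]_p-\int H\dd\psi+\nu-(\vartheta_1+\vartheta_2)\xi.
\]
If $\Lambda(H)\le1$, its infimum is $\nu-(\vartheta_1+\vartheta_2)\xi$ by Lemma~\ref{lem:level}. If $\Lambda(H)>1$, then $\Lambda(H-s)>1$ for some $s>0$, and multiples of the bounded function $\psi_{H-s}$ send the Lagrangian to $-\infty$. Lagrange duality now gives~\eqref{eq:dual}.

A minimizing sequence for~\eqref{eq:opt} is bounded and equicontinuous, so a subsequence $\psi_k$ converges locally uniformly to some $\psi$ with $[\psi]_p\le V$. The measures $\mathrm d\psi_k$ have mass at most $2\xi$ and converge vaguely to the atomless measure $\mathrm d\psi$. The density $f$ is bounded, vanishes at infinity and has at most two discontinuities. Hence $\int f\dd\psi=1$. The other constraints also pass to the limit. Thus the minimum is attained, and $V>0$.

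For any minimizer and any maximizing triple,
\[
V=\nu-(\vartheta_1+\vartheta_2)\xi\le\int H\dd\psi\le\int H_+\dd\psi\le V\Lambda(H)\le V.
\]
Equality throughout gives the first item. The statement about increments follows first for almost every $s$, and then for every $s>0$ by right continuity.

Suppose that $H$ is constant on no subinterval of the support. This holds for strictly log-concave $f$, since $\nu\ge V>0$. Then $H$ is strictly monotone on each side of its mode. It has at most two zeros inside the support, so $\psi$ does not increase on the part of the support where $H\le0$. Each $x\in\{H>0\}$ other than the mode is an endpoint of $\{H>H(x)\}$. Let $x'$ be the other endpoint. The function
\[
z\mapsto|\psi(z)-\psi(x')|-V|z-x'|^p
\]
is nonpositive and vanishes at $z=x$. Therefore $\psi'(x)=Vp|x-x'|^{p-1}$ whenever the derivative exists. By Lemma~\ref{lem:level}, this derivative integrates to $Vw_H(s)^p$ over $\{H>s\}$. That is the whole increment of $\psi$, so there is no singular part.

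\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need three lemmas. The first constructs the estimator, the second constructs the attack, and the third makes the attack work against every estimator.

\begin{lem}\label{lem:sep}
If $0\le r<\cE(P_0,P_1)$, there is a bounded, continuous, nondecreasing $\psi$ such that $\int\psi\dd P_0<0<\int\psi\dd P_1$ and $\alpha_i(\psi)\le e^{-Nr}$ for $i=0,1$ and all $N$.
\end{lem}
\begin{proof}
Let $\overline\R=[-\infty,\infty]$. For $i=0,1$, consider the triples $(X_i,Y_i,I_i)\in\R\times\overline\R\times\{0,1\}$ with
\begin{equation}\label{eq:triple}
D(\operatorname{law}X_i\|P_i)\le r,\qquad\Prob(I_i=1)\le\epsilon,\qquad\E[(1-I_i)|Y_i-X_i|^p]\le\eta^p,
\end{equation}
where $0\cdot\infty=0$. Their laws form a convex, tight and weakly closed set. Hence the laws of $Y_i$ form a convex weak$^*$ compact set $\cC_i$ in the dual of $C(\overline\R)$. This set contains $P_i$.

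Let $K$ be the weak$^*$ closed convex cone of signed measures that give a nonnegative integral to each nondecreasing function in $C(\overline\R)$. We claim that $\cC_0-\cC_1$ does not meet $K$. Otherwise, some law in $\cC_0$ stochastically dominates some law in $\cC_1$. Couple the two so that $Y_0\ge Y_1$, and attach the other variables using their conditional laws. Put $I=\max\{I_0,I_1\}$. On $\{I=0\}$, both $Y_i$ are almost surely finite, and
\[
(X_1-X_0)_+^p\le\big(|Y_0-X_0|+|Y_1-X_1|\big)^p\le\frac{c_p}2\big(|Y_0-X_0|^p+|Y_1-X_1|^p\big).
\]
So $(X_0,X_1,I)$ is a feasible plan with both divergences at most $r$. This contradicts $r<\cE(P_0,P_1)$.

By the Hahn--Banach theorem, some $\psi\in C(\overline\R)$ has nonnegative integrals on $K$ and a negative maximal integral on $\cC_0-\cC_1$. The cone $K$ contains the difference of the point masses at $y$ and $x$ whenever $y>x$, so $\psi$ is nondecreasing. After adding a constant, there is $\delta>0$ such that $\int\psi\dd G\le-\delta$ on $\cC_0$ and $\int\psi\dd G\ge\delta$ on $\cC_1$.

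We bound $\alpha_0$, the case of $\alpha_1$ being symmetric. Note that $\cA(\bx)=\bx+\cA(\mathbf 0)$. Choose a dense sequence $\mathbf d^k$ in $\cA(\mathbf 0)$, with associated outlier sets $S_k$. By continuity of $\psi$, the open set
\[
B=\bigcup_k\Big\{\bx:\frac1N\sum_n\psi(x_n+d_n^k)>-\delta\Big\}
\]
contains the event that defines $\alpha_0(\psi)$. We may assume that $P_0^N(B)>0$. Draw $\bx$ from $P_0^N(\cdot\,|B)$, let $k$ be the first index for which the inequality holds, and draw $n$ uniformly and independently. The triple $(x_n,\,x_n+d_n^k,\,\mathbf 1\{n\in S_k\})$ satisfies the last two conditions in~\eqref{eq:triple}. Also $\E\psi(x_n+d^k_n)>-\delta$, so the first condition must fail. That is, the law $Q$ of $x_n$ has $D(Q\|P_0)>r$. By superadditivity and convexity,
\[
-\log P_0^N(B)=D\big(P_0^N(\cdot\,|B)\,\|\,P_0^N\big)\ge N D(Q\|P_0)>Nr.\qedhere
\]
\end{proof}

Call a plan \emph{strictly feasible} if its cost is less than $c_p\eta^p$ and its outlier mass is either zero or less than $2\epsilon$. Call it \emph{ordered} if $X_0\le X_1$ almost surely. For an estimator $T_N$ and $\tau\in\R$, put
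\begin{align*}
B_0&=\{\bx:T_N(\by)>\tau\text{ for some }\by\in\cA(\bx)\},\\
B_1&=\{\bx:T_N(\by)\le\tau\text{ for some }\by\in\cA(\bx)\}.
\end{align*}

\begin{lem}\label{lem:attack}
For a strictly feasible plan, $Q_0^N(B_0)+Q_1^N(B_1)\ge1-o(1)$ uniformly over nondecreasing estimators. If the plan is also ordered, this holds uniformly over all estimators.
\end{lem}
\begin{proof}
Define $Y_0\ge Y_1$ as follows. If $X_0>X_1$, put $Y_i=X_i$. Otherwise, give $Y_0$ and $Y_1$ a common value. This value is $(X_0+X_1)/2$ when $I=0$ and $p\ge1$. In the remaining cases, a fair coin chooses it to be $X_0$ or $X_1$.

On side $i$, declare an outlier when $I=1$ and $Y_i\ne X_i$. This has probability at most half the outlier mass. The mean of $|Y_i-X_i|^p$, with outliers counted as zero, is the cost divided by $c_p$. Take $N$ independent copies. By the law of large numbers, $\bY_i\in\cA(\bX_i)$ for both $i$ with probability $1-o(1)$.

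If $T_N$ is nondecreasing, then $T_N(\bY_0)\ge T_N(\bY_1)$. If the plan is ordered, then $\bY_0=\bY_1$, and this inequality holds for any $T_N$. It implies that $T_N(\bY_0)>\tau$ or $T_N(\bY_1)\le\tau$.
\end{proof}

\begin{lem}[Ordering]\label{lem:order}
Let $P_0,P_1$ have densities $g_0,g_1$, and consider a plan with $D(Q_i\|P_i)<\infty$ for $i=0,1$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\ell=\log(g_1/g_0)\in[-\infty,\infty]$ is nondecreasing on $\{g_0+g_1>0\}$;
\item[(b)] $Q_i=P_i$, and there is a point with $g_0\ge g_1$ to its left and $g_0\le g_1$ to its right.
\end{enumerate}
Then there is an ordered plan for which the cost, the outlier mass and each of the two divergences are no larger.
\end{lem}
\begin{proof}
\emph{Step 1: removing detours.} Consider the plans with the given marginals $Q_0,Q_1$ and no larger cost or outlier mass. They form a weakly compact set, on which $\Prob(X_0=X_1)$ is upper semicontinuous. Let $\pi$ maximize this probability. Let $M$ and $L$ be the restrictions of $\pi$ to $\{x_1\ne x_0\}$ and $\{x_1<x_0\}$. Write $q_i,m_i,l_i$ for the densities of $x_i$ under $\pi,M,L$. Thus $l_i\le m_i\le q_i$ and $q_1-q_0=m_1-m_0$. We claim that
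\begin{equation}\label{eq:nodetour}
\min\{l_1,m_0\}=\min\{l_0,m_1\}=0\quad\text{a.e.}
\end{equation}

Suppose that $\gamma=\frac12\min\{l_1,m_0\}$ has positive integral. Put $L'=(\gamma/l_1)(x_1)\,L$ and $M'=(\gamma/m_0)(x_0)\,M$, with $0/0=0$. Then $L'+M'\le M$. The second marginal of $L'$ and the first marginal of $M'$ both have density $\gamma$. Gluing along this marginal gives a measure on pairs of triples $(x,z,i)$ and $(z,w,j)$ with $z<x$. In $\pi$, replace $L'+M'$ by the sum of the images of this measure under $(x,w,j)$ and $(z,z,0)$.

The marginals $Q_0,Q_1$ do not change, and the outlier mass does not increase. The cost does not increase either, because $(w-x)_+\le(w-z)_+$. But the diagonal gains mass at least $\int\gamma$, which contradicts the choice of $\pi$. For the second equality in~\eqref{eq:nodetour}, glue $(x,z,j)$ from $M$ to $(z,w,i)$ from $L$ and make the same replacement. This time $w<z$, so $(w-x)_+\le(z-x)_+$.

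Put $h=l_1-l_0$. By~\eqref{eq:nodetour}, almost everywhere,
\begin{equation}\label{eq:sign}
q_1-q_0\ge h>0\ \text{ on }\{l_1>0\},\qquad q_1-q_0\le h<0\ \text{ on }\{l_0>0\}.
\end{equation}
In case (b), this puts $x_0$ to the left of the crossing point and $x_1$ to its right, $L$-almost everywhere. Since $x_1<x_0$ under $L$, we get $L=0$, and $\pi$ is ordered. From now on assume (a).

\emph{Step 2: a family of ordered plans.} For $t\in[0,1]$, remove $L$ from $\pi$ and put the density $(1-t)l_0+tl_1$ on the diagonal, with $I=0$. The resulting plan is ordered and has no larger cost or outlier mass. Its marginal densities are
\[
q_0^t=q_0+th,\qquad q_1^t=q_1-(1-t)h.
\]
Let $d_i(t)=D(q_i^t\|g_i)$. It remains to find $t$ with $d_0(t)\le d_0(0)$ and $d_1(t)\le d_1(1)$.

\emph{Step 3: integrability.} Since $\int e^{\ell_+}\dd P_0\le2$ and $\int e^{\ell_-}\dd P_1\le2$, the entropy inequality gives $\ell_+\in L^1(Q_0)$ and $\ell_-\in L^1(Q_1)$. Under $L$ we have
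\[
-\ell_-(x_1)\le\ell(x_1)\le\ell(x_0)\le\ell_+(x_0).
\]
Hence $\int(l_0+l_1)|\ell|<\infty$ and
\begin{equation}\label{eq:hl}
\int h\ell\le0.
\end{equation}
In particular, $g_0$ and $g_1$ are positive almost everywhere on $\{h\ne0\}$. Also,
\[
\int l_1\log_+\frac{l_1}{g_0}\le\int q_1\log_+\frac{q_1}{g_1}+\int l_1|\ell|<\infty.
\]
Since $q_0^t\le2\max\{q_0,l_1\}$, the function $d_0$ is finite on $[0,1]$. The same holds for $d_1$. Both functions are convex and lower semicontinuous, so they are continuous on $[0,1]$.

\emph{Step 4: choosing $t$.} Let $0<t<1$. Both $q_i^t$ are positive on $\{h\ne0\}$. Apply the tangent inequality for the convex function $u\mapsto u\log(u/g_i)$ at $u=q_i^t$. On this set it gives
\begin{align*}
\frac1t\Big(q_0^t\log\frac{q_0^t}{g_0}-q_0\log\frac{q_0}{g_0}\Big)&\le h\Big(1+\log\frac{q_0^t}{g_0}\Big),\\
\frac1{1-t}\Big(q_1^t\log\frac{q_1^t}{g_1}-q_1\log\frac{q_1}{g_1}\Big)&\le-h\Big(1+\log\frac{q_1^t}{g_1}\Big).
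\end{align*}
The right sides add up to $h\log(q_0^t/q_1^t)+h\ell$. Since $q_1^t-q_0^t=q_1-q_0-h$, the first of these two terms is nonpositive by~\eqref{eq:sign}. Integrating and using~\eqref{eq:hl}, we obtain
\[
\frac{d_0(t)-d_0(0)}t+\frac{d_1(t)-d_1(1)}{1-t}\le0.
\]
Thus the closed sets $\{t:d_0(t)\le d_0(0)\}$ and $\{t:d_1(t)\le d_1(1)\}$ cover $[0,1]$. The first contains $0$ and the second contains $1$. Since $[0,1]$ is connected, they intersect.
\end{proof}

We now prove the theorem. Part 1 follows from Lemma~\ref{lem:sep} and~\eqref{eq:twopoint}. It shows that the lower limits in parts 2 and 3 are at least $\cE(b)$.

For the converse, let $P_0,P_1$ be any laws with densities such that $\cE=\cE(P_0,P_1)<\infty$. Fix $\delta>0$ and take a feasible plan with both divergences less than $\cE+\delta$.

We first make this plan strictly feasible. Let $a=(\inf\supp P_1-\sup\supp P_0)_+$. Then $(1-2\epsilon)a^p<c_p\eta^p$. This is clear if $a=0$. If $a>0$, it follows from~\eqref{eq:feasible}, because $X_1-X_0>a$ almost surely. For small $\delta'>0$, choose sets $U_i$ with $P_i(U_i)>0$ and $(x_1-x_0)_+\le a+\delta'$ on $U_0\times U_1$. Take independent variables $X_i\sim P_i(\cdot\,|U_i)$ and $I$, with $\Prob(I=1)=2\epsilon(1-\delta')$. They form a strictly feasible plan with finite divergences. Mixing a small amount of it into our plan gives a strictly feasible plan whose divergences are still less than $\cE+\delta$.

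If $P_0,P_1$ have a monotone likelihood ratio, we use Lemma~\ref{lem:order}(a) to make the plan ordered as well.

By the law of large numbers, $\mathrm dQ_i^N/\mathrm dP_i^N\le e^{N(\cE+\delta)}$ outside a set of $Q_i^N$-probability $o(1)$. Lemma~\ref{lem:attack} then gives
\begin{equation}\label{eq:converse}
P_0^N(B_0)+P_1^N(B_1)\ge(1-o(1))\,e^{-N(\cE+\delta)}.
\end{equation}
This holds uniformly over nondecreasing estimators, and uniformly over all estimators when the likelihood ratio is monotone.

Take $P_0=F_{-b}$, $P_1=F_b$ and $\tau=0$. The left side of~\eqref{eq:converse} is then at most $2R(T_N,b)$, and the likelihood ratio is monotone if $f$ is log-concave. Letting $\delta\downarrow0$ proves parts 2 and 3.

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\emph{The equation for $b^*$.} We check that $\Omega$ is continuous, vanishes at $0$, increases strictly where it is positive, and tends to infinity. For $p>1$, this is immediate from~\eqref{eq:Omega}. For $p\le1$, let $w_b(s)=|\{H_b>s\}|$. This is nondecreasing in $b$, and $\int_0^1w_b(s)\dd s=2b$. Subadditivity of $u^p$ and Jensen's inequality give $|\Omega(b)-\Omega(b')|\le\frac12(2|b-b'|)^p$. Next, $H_{b+t}(x)\ge H_b(x')$ when $|x-x'|\le t$, so $w_{b+t}(s)\ge w_b(s)+2t$ whenever $w_b(s)>0$. Finally, $\max H_b\to1$ as $b\to\infty$. These facts give the four properties, so $b^*$ exists and is unique.

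\emph{The attack.} For any $b>0$, we construct a plan with marginals $F_{-b},F_b$, outlier mass at most $2\epsilon$ and cost $c_p\Omega(b)$. Write $g_0,g_1$ for the two densities, so that $H_b'=g_0-g_1$.

For $p\le1$, put the common mass $\min\{g_0,g_1\}$ on the diagonal with $I=0$. For $0<s<\max H_b$, let $x_0(s)<x_1(s)$ be the endpoints of $\{H_b>s\}$. Since $H_b$ is unimodal, the images of Lebesgue measure under $x_0$ and $x_1$ have densities $(g_0-g_1)_+$ and $(g_1-g_0)_+$. Match $x_0(s)$ with $x_1(s)$, and set $I=\mathbf 1\{s\le2\epsilon\}$. The cost is $2\Omega(b)$.

For $p>1$ and $\epsilon<u<1-\epsilon$, match the points
\begin{equation}\label{eq:quantile}
x_0(u)=F^{-1}(u+\epsilon)-b,\qquad x_1(u)=F^{-1}(u-\epsilon)+b,
\end{equation}
with $I=0$. For $0<v<2\epsilon$, match $F^{-1}(v)-b$ with $F^{-1}(1-v)+b$, with $I=1$. The cost is $2^p\Omega(b)$.

Let $b<b^*$, so that the cost is less than $c_p\eta^p$. If the outlier mass is positive, reset $I$ from $1$ to $0$ on an event of small positive probability on which $|X_1-X_0|$ is bounded. The plan is now strictly feasible. If $f$ is unimodal, Lemma~\ref{lem:order}(b) makes it ordered, and the marginals do not change because the divergences remain zero. Lemma~\ref{lem:attack} with $\tau=0$ gives $\liminf_NR_N(b)\ge1/2$. For $p>1$ and general $f$, it gives the same bound for $R_N^\uparrow(b)$.

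\emph{The estimator.} Now take $b=b^*$, $P_0=F_{-b}$ and $P_1=F_b$. Let $\psi$ be as in~\eqref{eq:psistar}, and let $U=\{H_b>2\epsilon\}$. This open set is nonempty, as~\eqref{eq:identity} below also shows. Put $\mu=\sup\psi-\inf\psi$. If $\epsilon>0$, then $U$ is bounded and $\mu<\infty$. If $\epsilon=0$, read $\mu\epsilon$ as $0$. In that case $\psi$ and $\psi^\pm$ grow at most like $|x|^{\min\{p,1\}}$, so they are integrable. The functions $\psi^\pm$ are nondecreasing. We claim that they increase strictly on each component of $U$, and that
\begin{equation}\label{eq:identity}
\int\psi^-\dd P_1-\int\psi^+\dd P_0=2\Omega(b)+2\mu\epsilon.
\end{equation}

For $p\le1$, we have $\psi^\pm=\psi$ because $[\psi]_p\le1$, and $\psi'>0$ almost everywhere on $U$. By Fubini's theorem and Lemma~\ref{lem:level}, the left side of~\eqref{eq:identity} is $\int H_b\dd\psi=\Lambda(H_b-2\epsilon)+2\mu\epsilon$, as claimed.

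For $p>1$, put $\delta(z)=(b-\rho(z))_+$. This function is bounded, $1$-Lipschitz and positive exactly on $U$. The derivative of $z\mapsto\psi(z)-|z-x|^p$ has the sign of $\delta(z)-z+x$, which is nonincreasing in $z$. Hence the supremum defining $\psi^+(x)$ is attained at any solution of $z-\delta(z)=x$. The same reasoning applies to $\psi^-$, and we get
\begin{equation}\label{eq:transform}
\psi^+(z-\delta(z))=\psi(z)-\delta(z)^p,\qquad\psi^-(z+\delta(z))=\psi(z)+\delta(z)^p.
\end{equation}
In particular, $\psi^\pm=\psi$ off $U$. For $x\in U$, the supremum is attained at some $z>x$, so $\psi^+(x')>\psi^+(x)$ for $x<x'\le z$. This proves strict monotonicity of $\psi^+$, and the case of $\psi^-$ is symmetric.

We evaluate~\eqref{eq:identity} along the plan~\eqref{eq:quantile}. Put $d(u)=\frac12(x_1(u)-x_0(u))_+$, so that $\Omega(b)=\int d(u)^p\dd u$. There are three kinds of pairs.
\begin{itemize}
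\item Suppose that $d(u)>0$, and let $z=(x_0+x_1)/2$. The interval $[F^{-1}(u-\epsilon),F^{-1}(u+\epsilon)]$ has center $z$, radius $b-d(u)$ and mass $2\epsilon$. For all but countably many $u$, every larger concentric interval has greater mass. Then $\delta(z)=d(u)$, and~\eqref{eq:transform} gives $\psi^-(x_1)-\psi^+(x_0)=2d(u)^p$.
\item Suppose that $d(u)=0$. For $x_1\le z\le x_0$ we have $H_b(z)\le(u+\epsilon)-(u-\epsilon)$. So $[x_1,x_0]$ misses $U$, and $\psi^-(x_1)=\psi^+(x_0)$.
\item For an outlier pair $(x_0,x_1)$, both $(-\infty,x_0]$ and $[x_1,\infty)$ miss $U$. Hence $\psi^-(x_1)-\psi^+(x_0)=\mu$.
\end{itemize}
Integrating proves~\eqref{eq:identity}.

By~\eqref{eq:identity} and our choice of the additive constant,
\[
\int\psi^+\dd P_0=-(\eta^p+\mu\epsilon),\qquad\int\psi^-\dd P_1=\eta^p+\mu\epsilon.
\]
As $\psi^-\le\psi\le\psi^+$, the function $\psi$ takes both signs. On each component of $U$, the function $H_b$ both rises and falls. Since $H_b'=g_0-g_1$, both $P_0$ and $P_1$ give positive mass to $U$. For $b'>b^*$, strict monotonicity therefore gives
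\[
\int\psi^+\dd F_{-b'}<-(\eta^p+\mu\epsilon),\qquad\int\psi^-\dd F_{b'}>\eta^p+\mu\epsilon.
\]
On the other hand, every $\by\in\cA(\bx)$ satisfies
\[
\frac1N\sum_n\psi^-(x_n)-\eta^p-\mu\epsilon\le\frac1N\sum_n\psi(y_n)\le\frac1N\sum_n\psi^+(x_n)+\eta^p+\mu\epsilon.
\]
The law of large numbers and~\eqref{eq:twopoint} show that $R(T_\psi,b')\to0$.

If $f$ is log-concave, it has exponential tails, while $\psi^\pm$ grow at most linearly. Chernoff's bound then makes this convergence exponential, so $\cE(b')>0$ by Theorem~\ref{thm:main}. For $b\le b^*$, the plan constructed above is feasible with zero divergences, so $\cE(b)=0$.

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

Write $\psi=\psi_{\lambda,\mu}$, $\kappa(t)=\min\{\lambda t^p,\mu\}$, $g_0(x)=f(x+b)$ and $g_1(x)=g_0(-x)$. The function $\psi$ is odd and continuous, and it is concave and nondecreasing on $[0,\infty)$. Its increment over an interval of length $t$ is therefore at most $2\psi(t/2)\le\kappa(t)$. So an attack changes $\sum_n\psi(x_n)$ by at most $N(\lambda\eta^p+\mu\epsilon)$. Markov's inequality for $\exp\sum_n\psi(X_n)$ gives $\alpha_0(\psi)\le e^{-NJ(\lambda,\mu)}$, and symmetry gives the same bound for $\alpha_1(\psi)$.

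If $J(\lambda,\mu)>0$, then $\psi\not\equiv0$, so $\psi$ takes both signs and $R(T_\psi,b)\le2e^{-NJ(\lambda,\mu)}$. By Theorem~\ref{thm:main}, $J(\lambda,\mu)\le\cE(b)$ for every pair. It remains to find a pair that satisfies the reverse inequality.

Consider probability densities $q$ with $D(q\|g_0)<\infty$, together with functions $a,o\ge0$ on $(0,\infty)$ such that $a(x)+o(x)\ge|q(x)-q(-x)|$ and the integrals below are finite. These triples form a convex set. Let $W$ be the infimum of $D(q\|g_0)$ on this set subject to
\begin{equation}\label{eq:reflect}
\frac12\int_0^\infty(2x)^pa(x)\dd x\le\eta^p,\qquad\frac12\int_0^\infty o(x)\dd x\le\epsilon.
\end{equation}
If $\epsilon=0$, we fix $o=0$ and omit the second constraint.

Each such triple yields a feasible plan with marginal densities $q(x)$ and $q(-x)$. To build it, leave the common mass in place and reflect the rest about $0$. Of the mass reflected between $-x$ and $x$, mark the amount $\min\{o(x),|q(x)-q(-x)|\}$ as outliers. Both divergences equal $D(q\|g_0)$. Hence $\cE(b)\le W$.

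The uniform density on $[-1,1]$, with $a=o=0$, satisfies~\eqref{eq:reflect} strictly. By Lagrange duality, there are multipliers $\lambda,\mu$ for which $W$ is the infimum of the Lagrangian. Use these multipliers to define $\psi$, and put
\[
q=e^\psi g_0/Z,\qquad Z=\int e^\psi g_0.
\]
Since $e^\psi g_0\le g_0+g_1$ and $|\psi(x)|\le\lambda|2x|^p$, the density $q$ has finite moments and finite divergence. Assign $|q(x)-q(-x)|$ to $a(x)$ where $\lambda(2x)^p\le\mu$, and to $o(x)$ elsewhere. Evaluating the Lagrangian gives
\begin{equation}\label{eq:last}
W\le\int\psi q-\log Z+\frac12\int_0^\infty\kappa(2x)\,|q(x)-q(-x)|\dd x-\lambda\eta^p-\mu\epsilon.
\end{equation}
For $x>0$, we have $q(x)/q(-x)=e^{2\psi(x)-\ell(x)}\le1$. The inequality is strict only where $2\psi(x)=\kappa(2x)$. Therefore
\[
\int\psi q=\int_0^\infty\psi(x)\big(q(x)-q(-x)\big)\dd x=-\frac12\int_0^\infty\kappa(2x)\,|q(x)-q(-x)|\dd x.
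\]
The two integrals in~\eqref{eq:last} cancel, and $\cE(b)\le W\le J(\lambda,\mu)$.

\begin{thebibliography}{99}

\bibitem{Huber64} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~73--101, 1964.

\bibitem{Hampel} F.~R. Hampel, E.~M. Ronchetti, P.~J. Rousseeuw, and W.~A. Stahel, \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.

\bibitem{LB} L.~Lai and E.~Bayraktar, ``On the adversarial robustness of robust estimators,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020. arXiv:1806.03801.

\bibitem{BL} E.~Bayraktar and L.~Lai, ``On the adversarial robustness of multivariate robust estimation,'' arXiv:1903.11220, 2019.

\bibitem{GJS} N.~Garc\'ia Trillos, A.~Q. Jaffe, and B.~Sen, ``Wasserstein--Cram\'er--Rao theory of unbiased estimation,'' arXiv:2511.07414, 2025.

\bibitem{JYGS} A.~Q. Jaffe, C.~Yang, N.~Garc\'ia Trillos, and B.~Sen, ``Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry,'' arXiv:2610.35858, 2026.

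\bibitem{ZJS} B.~Zhu, J.~Jiao, and J.~Steinhardt, ``Generalized resilience and robust statistics,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{LL} Z.~Liu and P.-L. Loh, ``Robust W-GAN-based estimation under Wasserstein contamination,'' \emph{Inf. Inference}, vol.~12, 2023.

\bibitem{NGS} S.~Nietert, Z.~Goldfeld, and S.~Shafiee, ``Robust distribution learning with local and global adversarial corruptions,'' arXiv:2406.06509, 2024.

\bibitem{PP} T.~Pittas and A.~Pensia, ``Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error,'' arXiv:2410.17230, 2024.

\bibitem{CD} P.~Chao and E.~Dobriban, ``Minimax statistical estimation under Wasserstein contamination,'' arXiv:2308.01853.

\bibitem{Huber68} P.~J. Huber, ``Robust confidence limits,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~10, pp.~269--278, 1968.

\bibitem{CVB} G.~Chan, B.~P.~G. Van Parys, and A.~Bennouna, ``From distributional robustness to robust statistics: A confidence sets perspective,'' arXiv:2410.14008, 2024.

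\bibitem{VZ} B.~P.~G. van Parys and B.~Zwart, ``Optimal estimators for heavy-tailed mean estimation via convex analysis,'' arXiv:2606.27899, 2026.

\bibitem{DL} D.~L. Donoho and R.~C. Liu, ``The `automatic' robustness of minimum distance functionals,'' \emph{Ann. Statist.}, vol.~16, pp.~552--586, 1988.

\bibitem{BT} M.~Barni and B.~Tondi, ``Source distinguishability under distortion-limited attack: An optimal transport perspective,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~11, 2016.

\bibitem{Yu} L.~Yu, ``Asymptotics for Strassen's optimal transport problem,'' arXiv:1912.02051.

\bibitem{Csiszar} I.~Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, pp.~768--793, 1984.

\bibitem{McCann} R.~J. McCann, ``Exact solutions to the transportation problem on the line,'' \emph{Proc. R. Soc. Lond. A}, vol.~455, pp.~1341--1380, 1999.

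\bibitem{DE} P.~Dupuis and R.~S. Ellis, \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem{Luenberger} D.~G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{BS} C.~Bennett and R.~Sharpley, \emph{Interpolation of Operators}. Academic Press, 1988.

\end{thebibliography}
\end{document}
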